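# Nearest Neighbor Condensation Bounds from a Random Ray

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor (NN) *condensation* replaces a labeled training set $\mathsf P\subset\mathbb R^d$ by a small subset that still classifies $\mathsf P$ correctly. Flores-Velazco analyzed two greedy rules for this problem, under the names MSS and RSS. For fixed $d$, they keep $\mathcal O(k)$ and $\mathcal O(k\log\Delta)$ points respectively, where $k$ counts the border points of $\mathsf P$ and $\Delta$ is its spread.

We prove both bounds at once, by applying the law of cosines and averaging over a random ray from a border point. The proof needs no decomposition into distance scales and no packing lemma, and it lowers the factor $5^d$ in the bound for RSS to $4^d$. The same ray yields Flores-Velazco's lower bound on the probability that exact and $(1+\epsilon)$-approximate queries on RSS agree, for $\epsilon\le2$ and a uniform query in the minimum enclosing ball of $\mathsf P$. We obtain that bound with its stated constants, and close two gaps in its original proof.

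**Keywords and phrases** nearest neighbor, condensation, border points, averaging

## 1 Introduction

Let $\mathsf P\subset\mathbb R^d$ be a finite set of labeled points, with at least two labels present. The NN rule gives a query the label of the closest point of $\mathsf P$. Condensation makes this rule cheaper by discarding most of $\mathsf P$, and its analysis must bound how many points remain.

Points with different labels are *enemies*. We write $\mathsf{NE}(p)$ for a nearest enemy of $p\in\mathsf P$, and $r(p)=|p-\mathsf{NE}(p)|$ for its *NE distance*. A *border point* is a point with an enemy among its Delaunay neighbors, and $k$ is the number of border points.

We scale $\mathsf P$ so that its smallest pairwise distance is $1$. Its diameter is then the *spread* $\Delta$, and $1\le r(p)\le\Delta$. Distances are Euclidean, balls $B(p,s)$ are open, and logarithms are binary. Inside $\mathcal O(\cdot)$, we read $\log\Delta$ as at least $1$.

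### 1.1 Related work

Condensation goes back to Hart [8]. The theorems reproved here are due to Flores-Velazco [3], whose analysis first uses a maximal empty ball to show that nearest enemies are border points. It then treats the two algorithms separately. For MSS, it packs directions around each border point. For RSS, it splits the points charged to a border point into dyadic ranges of NE distance, constructs disjoint balls for each range, compares volumes, and sums over the ranges. Later logarithmic bounds for related algorithms [4, 6] also combine dyadic ranges with packing.

We use the names MSS and RSS as in [3]. In [4, 5, 6], the rule called MSS here is renamed RSS, and MSS denotes the algorithm of Barandela, Ferri and Sánchez [1], whose output size is not bounded in terms of $k$ [5].

Our geometric ingredients are known. Narrow cones are a classical tool for nearest neighbors, used by Stone [10] and Yao [11]. Har-Peled, Kumar, Mount and Raichel [7] use the geometric growth of distances inside a cone to analyze a different greedy process. Our proof of Lemma 1 uses the observation behind greedy routing in Delaunay triangulations, as in Bose and Morin [2]. What we add is an averaging argument that derives all three quantitative guarantees of [3] from these ideas.

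### 1.2 Contributions

- We prove $|\mathsf{MSS}|\le 4^dk/2$ and $|\mathsf{RSS}|\le4^dk(\log\Delta+\frac12)$ by one short argument. This gives Theorems 4 and 6 of [3]. The explicit bound for RSS obtained there is $5^dk(\lceil\log\Delta\rceil+1)$.
- By weighting the same average, we prove Theorem 7 of [3], on uniformly distributed approximate queries with $\epsilon\le2$, exactly as stated.

The size bounds use only the standard duality between Voronoi diagrams and Delaunay triangulations. The query bound also uses Jung's theorem.

## 2 The selective subsets

Both algorithms start from the empty set and scan $\mathsf P$ by nondecreasing NE distance, breaking ties arbitrarily. When the scan reaches $p'$:

- **MSS** selects $p'$ unless some selected point $p$ has $|p-p'|<r(p')$.
- **RSS** selects $p'$ unless some selected point $p$ has $|p-p'|<r(p)$.

Either way, every $p'\in\mathsf P$ ends up with a selected point at distance less than $r(p')$. Such a subset is called *selective*, and it classifies $\mathsf P$ correctly.

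We need just one consequence of these rules. If $p$ is selected before $p'$, then $r(p)\le r(p')$ and

$$
|p-p'|\ge r(p')\quad\text{in MSS},\qquad\qquad |p-p'|\ge r(p)\quad\text{in RSS}. \tag{1}
$$

## 3 Upper bounds on subset size

We first give a short proof of Lemma 3 of [3].

▶ **Lemma 1.** *For every $p\in\mathsf P$, the point $e=\mathsf{NE}(p)$ is a border point.*

**Proof.** The Voronoi cell of $e$ is cut out by the bisectors between $e$ and its Delaunay neighbors. Since $p$ lies outside this cell, one of those neighbors, possibly $p$ itself, is strictly closer to $p$ than $e$ is. That neighbor has the label of $p$, so it is an enemy of $e$. ◀

Say that a ray *sees* $p\in\mathsf P$ if it starts at $\mathsf{NE}(p)$ and makes an angle of at most $\pi/8$ with the vector $p-\mathsf{NE}(p)$. Let $\sigma>0$ be the fraction of the unit sphere within angle $\pi/8$ of a fixed direction. It depends only on $d$.

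▶ **Theorem 2** (Size of MSS and RSS)**.** *If $\mathsf P$ has $k$ border points and spread $\Delta$, then*

$$
|\mathsf{MSS}|\le \frac k\sigma
\qquad\text{and}\qquad
|\mathsf{RSS}|\le \frac k\sigma\,(1+2\log\Delta).
$$

**Proof.** If a ray sees both $p$ and $p'$, they subtend an angle of at most $\pi/4$ at its origin. By the law of cosines,

$$
|p-p'|^2\le r(p)^2+r(p')^2-\sqrt2\,r(p)\,r(p').
$$

Suppose $p$ is selected before $p'$, and substitute (1). For MSS we get $r(p)\ge\sqrt2\,r(p')$, which is impossible. For RSS we get

$$
r(p')\ge\sqrt2\,r(p). \tag{2}
$$

As NE distances lie in $[1,\Delta]$, a ray sees at most one point of MSS and at most $1+2\log\Delta$ points of RSS.

Now shoot a ray from a uniformly random border point, in an independent uniformly random direction. By Lemma 1, it sees each point of $\mathsf P$ with probability $\sigma/k$. Taking expectations gives $\frac\sigma k|\mathsf{MSS}|\le1$ and $\frac\sigma k|\mathsf{RSS}|\le1+2\log\Delta$. ◀

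This proves the bounds $\mathcal O(k)$ and $\mathcal O(k\log\Delta)$ for fixed $d$. The explicit bounds of Section 1.2 follow from a standard estimate.

▶ **Observation 3.** *For every $d\ge1$, we have $1/\sigma\le4^d/2$.*

**Proof.** If $d=1$, then $\sigma=1/2$. Otherwise, since $\sin4t\le4\sin t$ on $[0,\pi/8]$,

$$
\frac1\sigma
=\frac{2\int_0^{\pi/2}\sin^{d-2}t\,dt}{\int_0^{\pi/8}\sin^{d-2}t\,dt}
=\frac{8\int_0^{\pi/8}\sin^{d-2}(4t)\,dt}{\int_0^{\pi/8}\sin^{d-2}t\,dt}
\le8\cdot4^{d-2}.\qquad ◀
$$

## 4 Internal points and approximate queries

The additional points kept by RSS are meant to protect approximate queries. A $(1+\epsilon)$-approximate query at $q$ may return any point of RSS whose distance to $q$ is at most $1+\epsilon$ times the minimum. Call $q$ *safe* if all these valid answers, which include the exact ones, have the same label.

As in [3], we count the queries that fall in the balls $B(p,r(p)/4)$ for $p\in\mathsf{RSS}$. Let $D$ be the minimum enclosing ball of $\mathsf P$. The proof in [3] divides the full volume of these balls by the volume of a ball of radius $\Delta/2$. This leaves two gaps: the balls may extend outside $D$, and the radius of $D$ may exceed $\Delta/2$, as it does for an equilateral triangle.

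The next lemma accounts for both effects. It uses Jung's theorem [9]: a subset of $\mathbb R^d$ of diameter $\Delta$ lies in a closed ball of radius $\Delta\sqrt{d/(2d+2)}$.

▶ **Lemma 4.** *If $q$ is uniform in $D$, $p\in D$, and $0<s\le\Delta/2$, then $\Pr[q\in B(p,s)]\ge(s/\Delta)^d$.*

**Proof.** Let $\rho\ge\Delta/2$ be the radius of $D$. Jung's theorem and the inequality $(1+1/d)^d\ge2$ give $\rho^d\le2^{-(d+1)/2}\Delta^d$.

Shrinking $D$ toward $p$ by the factor $s/\rho$ produces a ball $B(c,s)\subseteq D$ with $|c-p|\le s$. Take orthonormal coordinates $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ centered at the midpoint of $p$ and $c$, with both points on the $x$-axis. The ellipsoid $4x^2+2|y|^2<s^2$ lies in $B(p,s)\cap B(c,s)$, because its points satisfy

$$
(|x|+s/2)^2+|y|^2\le2x^2+s^2/2+|y|^2<s^2.
$$

The product of its semi-axes is $(s/2)(s/\sqrt2)^{d-1}=2^{-(d+1)/2}s^d$. It therefore contains $q$ with probability $2^{-(d+1)/2}s^d/\rho^d\ge(s/\Delta)^d$. ◀

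▶ **Theorem 5** (Approximate queries on RSS)**.** *Let $\mathsf P$ have $k$ border points and spread $\Delta$, let $0\le\epsilon\le2$, and put $m=\lfloor|\mathsf{RSS}|/(5^dk)\rfloor$. If $q$ is uniform in the minimum enclosing ball of $\mathsf P$, then*

$$
\Pr[q\text{ is safe}]\ge\frac{k\,(2^{dm}-1)}{\Delta^d}.
$$

**Proof.** Let $p\in\mathsf{RSS}$ and $q\in B(p,r(p)/4)$. Every valid answer $a$ has $|a-q|\le3|p-q|$, so $|a-p|<r(p)$. Thus $a$ has the label of $p$, and $q$ is safe.

These balls are disjoint. Indeed, let $p$ be selected before $p'$, and put $\delta=|p-p'|\ge r(p)$. At least one of $p$ and $\mathsf{NE}(p)$ is an enemy of $p'$, so $r(p')\le\delta+r(p)\le2\delta$. The two radii thus sum to at most $3\delta/4$. Lemma 4 now gives

$$
\Pr[q\text{ is safe}]\ge\frac{S}{4^d\Delta^d},
\qquad\text{where } S=\sum_{p\in\mathsf{RSS}}r(p)^d. \tag{3}
$$

We bound $S$ with the random ray of Theorem 2. Assume $m\ge1$, as the claim is otherwise trivial, and put $b=2^{d/2}$ and $T=b^{2m}=2^{dm}$. If a ray sees the points $p_0,p_1,\dots$ of RSS, listed in order of selection, then (2) gives $r(p_j)^d\ge b^j$. Since $T-b^j$ is positive exactly when $j<2m$,

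$$
\sum_j\big(T-r(p_j)^d\big)\le\sum_{j=0}^{2m-1}(T-b^j)=2mT-\frac{T-1}{b-1}.
$$

The left side has expectation $\frac\sigma k\big(|\mathsf{RSS}|\,T-S\big)$, and the right side is positive. Using Observation 3, then $|\mathsf{RSS}|\ge5^dkm$ and $mT\ge T-1$, we obtain

$$
\begin{aligned}
S&\ge|\mathsf{RSS}|\,T-\frac{4^dk}{2}\Big(2mT-\frac{T-1}{b-1}\Big)\\
&\ge4^dk\,(T-1)\left[\Big(\frac54\Big)^d-1+\frac1{2(b-1)}\right].
\end{aligned}
$$

The bracket exceeds $1$. For $d=1,2,3$ it is at least $\frac14+1$, $\frac9{16}+\frac12$ and $\frac{61}{64}+\frac14$ respectively, and for $d\ge4$ we have $(5/4)^d>2$. Hence $S\ge4^dk(T-1)$, and (3) completes the proof. ◀
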